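# Exact Asymptotic Coverage and Minimal Volume of Confidence Sets Based on the Adaptive LASSO Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence sets centred at the consistently tuned adaptive LASSO estimator obey a 0–1 law. There is a compact set $\mathcal M$ whose open supersets have asymptotic infimal coverage probability 1 and whose contractions have asymptotic infimal coverage probability 0. This paper determines the transition between these values for correlated regressors. If the tuning parameters are of the same order, the infimal coverage probability in the critical range converges to a continuous distribution function, given by a family of Gaussian quadratic programs. This holds for every design under a rate condition and for almost every design without it, and it settles the case of $\mathcal M$ itself. For every design we also construct closed-form confidence sets with any prescribed asymptotic level, and we find the asymptotically smallest volume of a valid set, which can be less than that of $\mathcal M$. Under moderate correlation our sets have minimal volume up to second order.

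## 1 Introduction

> It has long been an axiom of mine that the little things are infinitely the most important.
>
> *Arthur Conan Doyle*

The adaptive LASSO estimator of Zou (2006) modifies the LASSO of Tibshirani (1996) by weighting the penalty with a preliminary estimate. Suitably tuned, it selects the correct model consistently. Pötscher and Schneider (2009) showed that its uniform convergence rate is then slower than root-$n$, and Pötscher (2009) showed that confidence sets based on sparse estimators have to be large.

For orthogonal regressors and normal errors, Pötscher and Schneider (2010) computed the infimal coverage probability of intervals centred at the estimator. They also expanded the length of the shortest valid interval up to second order. Their proofs use an explicit formula for the estimator, which is unavailable for correlated regressors. For the ordinary LASSO, Ewald and Schneider (2018) overcame this difficulty by showing that the least favourable parameters lie at infinity. That approach does not extend to the adaptive LASSO, whose bias vanishes there.

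For general regressors, Amann (2018, Theorem 22) and Amann and Schneider (2023) proved a 0–1 law. Let $\lambda_n^*\to\infty$ be the largest tuning parameter and consider confidence sets $\hat\beta_n^{\mathrm A}-\sqrt{\lambda_n^*/n}\,B$. There is an increasing family of compact sets $\mathcal M^d$ such that the infimal coverage probability tends to 1 if $B$ is an open superset of $\mathcal M=\mathcal M^1$, and to 0 if $B=\mathcal M^d$ with $d<1$. The preprint version of the latter paper leaves $B=\mathcal M$ open. Its journal version, which we cite from memory on this point, adds a normal upper bound and a chi-square lower bound when $d-1$ is of order $1/\sqrt{\lambda_n^*}$. We therefore claim no novelty for that scale. Reichold and Schneider (2025) extended the coverage-one statement to cointegrating regressions.

We obtain the following results for tuning parameters of the same order.

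* Theorem 12 replaces the 0–1 law by an exact limit: the infimal coverage probability of $\mathcal M^d$ is $\Psi(\sqrt{\lambda_n^*}(d-1))+o(1)$, uniformly in $d$. Here $\Psi$ is a continuous distribution function with $0<\Psi(0)\le1/2$. This requires a rate condition on the design and the tuning. For almost every design, the condition is unnecessary if the finite-sample version of $\mathcal M^d$ is used.
* Theorem 13 gives, for every design, explicit sets whose infimal coverage probability converges to exactly $1-\alpha$.
* Theorem 14 determines the smallest volume among all valid Borel sets $B$. The result is of first order for every design and of second order under moderate correlation.

For tuning parameters of different orders, Theorem 12 shows that $\mathcal M^d$ has asymptotic infimal coverage probability 0 for every $d$, including $d\ge1$.

Several tools are borrowed. Computing an asymptotic infimum along subsequences with extended real parameters is the method of Amann (2018) and of Andrews and Guggenberger (2010). Our limiting programs are of the kind found in the sensitivity analysis of convex problems (Bonnans and Shapiro, 2000). Counting nearly binding constraints is related to the moment selection of Andrews and Soares (2010). Using the estimator's atom at zero for lower bounds goes back to Pötscher (2009).

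Section 2 fixes the setting and Section 3 describes the geometry of $\mathcal M$. Section 4 derives the second-order limit of the estimator, which is applied to confidence sets in Section 5. Section 6 concludes, and the appendix collects auxiliary results.

## 2 Setting

> All models are wrong, but some are useful.
>
> *George Box*

### 2.1 Model assumptions

i. The model is $y=\mathbf X_n\beta+\varepsilon$ with $\beta\in\mathbb R^k$ and $k$ fixed.

ii. The errors are independent and identically distributed with mean 0 and variance $\sigma^2\in(0,\infty)$.

iii. $\mathbf X_n$ has rank $k$ and consists of the first $n$ rows of a non-stochastic sequence. The matrix $\mathbf C_n=\mathbf X_n'\mathbf X_n/n$ converges to a positive definite matrix $\mathbf C$.

iv. The tuning parameters $\lambda_{n,j}\ge0$ are non-stochastic and $\lambda_n^*=\max_j\lambda_{n,j}\to\infty$. Moreover, $\ell_{n,j}=\lambda_{n,j}/\lambda_n^*\to\ell_j\in[0,1]$ and $\sqrt{\lambda_n^*}/\lambda_{n,j}\to\psi_j\in[0,\infty]$.

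This is the framework of Amann (2018), where $\ell$ is called $\lambda_0$, except that we do not need $\lambda_n^*/n\to0$.

The law of $Z_n=\sqrt n(\hat\beta_n^{\mathrm{LS}}-\beta)$ does not depend on $\beta$ and converges to that of $Z\sim N(\mathbf 0,\sigma^2\mathbf C^{-1})$. Our statements concern only these laws, so by Skorokhod's theorem we may assume that $Z_n\to Z$ almost surely.

### 2.2 Definition of the adaptive LASSO estimator

The estimator $\hat\beta_n^{\mathrm A}$ minimizes $\|y-\mathbf X_nb\|^2+2\sum_j\lambda_{n,j}|b_j|/|\hat\beta^{\mathrm{LS}}_{n,j}|$. Put
$$r=r_n=\sqrt{\lambda_n^*},\qquad\theta=\sqrt n\,\beta,\qquad R_n=\sqrt{n/\lambda_n^*}\,(\hat\beta_n^{\mathrm A}-\beta).$$
Then $rR_n=u_n(\theta,Z_n)$, where $u_n(\theta,z)$ is the unique minimizer of
$$\tfrac12(u-z)'\mathbf C_n(u-z)+\sum_jw_j|u_j+\theta_j|,\qquad w_j=\frac{\lambda_{n,j}}{|\theta_j+z_j|}.\tag{1}$$
If $\theta_j+z_j=0$ we set $w_j=\infty$, which forces $u_j=-\theta_j$. Since $\sup_\theta\mathbb P(\theta_j+Z_{n,j}=0)\to0$, none of our limits depends on this convention.

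With $v=\mathbf C_n(u-z)$ and $b=u+\theta$, the minimizer is characterized by
$$|v_j|\le w_j\ \text{ for all }j,\qquad v_j=-w_j\operatorname{sgn}(b_j)\ \text{ if }b_j\ne0.\tag{2}$$

### 2.3 Notation

For a Borel set $B\subseteq\mathbb R^k$, let $|B|$ be its volume and let
$$c_n(B)=\inf_{\theta\in\mathbb R^k}\mathbb P_\theta(R_n\in B)$$
be the infimal coverage probability of $\hat\beta_n^{\mathrm A}-\sqrt{\lambda_n^*/n}\,B$. With $q_j(m)=m_j(\mathbf Cm)_j$, the sets of the 0–1 law are
$$\mathcal M^d=\{m:\ q_j(m)\le d\ell_j\text{ for all }j,\ \ (\mathbf Cm)_j=0\text{ whenever }\psi_j=\infty\},\qquad\mathcal M=\mathcal M^1.$$

**Unless stated otherwise, we assume that $\ell_j>0$ for all $j$.** Then $\psi=\mathbf 0$ and $\mathcal M^d=\{Q\le d\}$, where
$$Q(m)=\max_jq_j(m)/\ell_j\ \ge\ m'\mathbf Cm\Big/\sum_j\ell_j .$$
The derivative of $q_j$ at $m$ in the direction $x$ is
$$D_j(m,x)=m_j(\mathbf Cx)_j+(\mathbf Cm)_jx_j,$$
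and the standard deviation of $D_j(m,Z)/\ell_j$ is
$$s_j(m)=\frac{\sigma}{\ell_j}\Big(\mathbf C_{jj}m_j^2+2q_j(m)+(\mathbf C^{-1})_{jj}(\mathbf Cm)_j^2\Big)^{1/2}.$$
We write $q_{n,j}$, $Q_n$ and $s_{n,j}$ for the same functions computed from $(\mathbf C_n,\ell_n)$. The finite-sample version of $\mathcal M^{1+\nu/r}$ is
$$\mathcal M_n(\nu)=\{m:Q_n(m)\le1+\nu/r\},\qquad\nu\in\mathbb R.$$
Finally, $e_j$ is the $j$-th unit vector, $x^\pm=\max(\pm x,0)$, $\Phi$ is the standard normal distribution function and $\xi_\alpha=\Phi^{-1}(1-\alpha)$.

## 3 Properties of the set $\mathcal M$

> There is no royal road to geometry.
>
> *attributed to Euclid*

For $m\in\mathcal M$ let $J(m)=\{j:q_j(m)=\ell_j\}$ be the set of binding constraints. The points at which all $k$ constraints bind are called vertices and form the set $\mathcal V$.

**Lemma 1.**

(a) There is a constant $L$ such that, for all $m\in\mathcal M$ and $a\in\mathbb R^k$, the equations $D_j(m,\zeta)=\ell_ja_j$, $j\in J(m)$, have a solution with $\|\zeta\|\le L\|a\|_\infty$. In particular, the forms $D_j(m,\cdot)$, $j\in J(m)$, are linearly independent.

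(b) Each open orthant contains exactly one vertex, and $\mathcal M$ lies in the convex hull of $\mathcal V$.

(c) For all $m\in\mathcal M$ we have $s_j(m)\le\bar s_j:=\max_{\mathcal V}s_j$.

**Proof** (a) Let $J=J(m)$. For $\zeta$ supported on $J$, the equations read
$$\big(\mathbf C_{JJ}+\operatorname{diag}(\ell_j/m_j^2)_{j\in J}\big)\zeta_J=\big((\mathbf Cm)_ja_j\big)_{j\in J}.$$
The smallest eigenvalue of this matrix is at least that of $\mathbf C$, and $\mathbf Cm$ is bounded on $\mathcal M$.

(b) The vertices are the stationary points of $\frac12m'\mathbf Cm-\sum_j\ell_j\log|m_j|$. On each open orthant this function is strictly convex, and it diverges at the boundary and at infinity. Hence it has exactly one stationary point there. (This part is a classical fact on matrix scaling; see Marshall and Olkin, 1968.)

If $m\in\mathcal M\setminus\mathcal V$, there is an $x\ne\mathbf 0$ with $D_j(m,x)=0$ for all $j\in J(m)$. For these $j$ we get $q_j(x)=-\ell_jx_j^2/m_j^2$, and so $q_j(m+tx)=\ell_j+t^2q_j(x)\le\ell_j$. Thus $m+tx\in\mathcal M$ for small $|t|$. All extreme points of the convex hull of $\mathcal M$ are therefore vertices.

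(c) Since $D_j(m,Z)$ is linear in $m$, the function $s_j$ is convex. Now use (b). ❑

The estimator can also change its behaviour at points with $q_j(m)=-\ell_j$. This motivates the next definition.

**Definition 2.** A point $m\in\mathcal M$ is *regular* if the forms $D_j(m,\cdot)$ with $|q_j(m)|=\ell_j$ are linearly independent. The pair $(\mathbf C,\ell)$ is *regular* if all points of $\mathcal M$ are. It is *mild* if $q_j>-\ell_j$ on $\mathcal M$ for all $j$.

By Lemma 1(a), all vertices and all mild pairs are regular.

**Lemma 3.**

(a) Let $\kappa_j=(\mathbf C_{jj}(\mathbf C^{-1})_{jj})^{1/2}$ and $\Lambda=\sum_i\ell_i$. If $\kappa_j(\Lambda-2\ell_j)<\Lambda$ for all $j$, then $(\mathbf C,\ell)$ is mild.

(b) For every $\ell$, the pair $(\mathbf C,\ell)$ is regular for Lebesgue-almost every positive definite $\mathbf C$.

**Proof** (a) Put $x=\mathbf C^{1/2}m$, $a=\mathbf C^{-1/2}e_j$ and $b=\mathbf C^{1/2}e_j$, so that $q_j(m)=(a'x)(b'x)$. The eigenvalues of $(ab'+ba')/2$ are at least $(a'b-\|a\|\|b\|)/2=(1-\kappa_j)/2$. Hence
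$$-2q_j(m)\le(\kappa_j-1)\,m'\mathbf Cm.\tag{3}$$
If $m\in\mathcal M$ and $q_j(m)\le-\ell_j$, then $m'\mathbf Cm=\sum_iq_i(m)\le\Lambda-2\ell_j$. Now (3) gives $\Lambda\le\kappa_j(\Lambda-2\ell_j)$, contrary to the assumption.

(b) Fix the off-diagonal entries of $\mathbf C$, a non-empty index set $I$ and signs $\tau_j$, $j\in I$. On $\{m:m_j\ne0\text{ for }j\in I\}$ define
$$H_j(m)=m_j^{-2}\Big(\tau_j\ell_j-m_j\sum_{i\ne j}\mathbf C_{ji}m_i\Big),\qquad j\in I.$$
Then $q_j(m)-\tau_j\ell_j=m_j^2(\mathbf C_{jj}-H_j(m))$. Where these expressions vanish, $\nabla q_j=-m_j^2\nabla H_j$. Linear dependence of the gradients at such a point makes $(\mathbf C_{jj})_{j\in I}$ a critical value of the smooth map $H$. By Sard's theorem the critical values form a null set. Fubini's theorem and a finite union over $I$ and the signs give the claim. ❑

Under uniform tuning, the condition in (a) reads $\kappa_j(k-2)<k$. It always holds for $k\le2$. For $k=3$ it holds if all variance inflation factors $\kappa_j^2$ are below 9.

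## 4 Asymptotic behaviour of the adaptive LASSO estimator

> The purpose of computing is insight, not numbers.
>
> *Richard Hamming*

### 4.1 Second-order asymptotic distribution

We describe a parameter by what the estimator does in the absence of noise. Below, $m$ is the scaled noiseless error and $h_j$ is the signed distance of component $j$ from the selection threshold.

**Definition 4.** Let $\mathbf A$ be positive definite, $l\in(0,\infty)^k$ and $r>0$. The set $\Gamma_r(\mathbf A,l)$ of *configurations* consists of all
$$\gamma=(m,\tau,h)\in\mathbb R^k\times\{-1,1\}^k\times\overline{\mathbb R}^k$$
such that, with $g=\mathbf Am$, each $j$ satisfies one of the following conditions.

(A) $g_j\ne0$, $\ m_jg_j<\tau_jl_j$ and $h_j=r(\tau_jl_j-m_jg_j)/|g_j|$.

(B) $0\le\tau_jm_jg_j\le l_j$ and $h_j=-r(l_j-|m_jg_j|)/|m_j|$, read as $-\infty$ if $m_j=0$.

The parameter $\theta(\gamma)$ has the components $-\tau_jrl_j/g_j$ in case (A) and $-rm_j$ in case (B).

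In both cases, if $h_j$ is finite, then
$$r(m_jg_j-\tau_jl_j)=-|g_j|h_j^+-\tau_j|m_j|h_j^-.\tag{4}$$

**Lemma 5.** Every $\theta\in\mathbb R^k$ equals $\theta(\gamma)$ for some $\gamma\in\Gamma_r(\mathbf A,l)$. For any such $\gamma$, the quantities $b=rm+\theta$, $v=r\mathbf Am$ and $w_j^0=r^2l_j/|\theta_j|$ satisfy
$$b_jv_j\le0,\qquad|b_j|=h_j^+,\qquad w_j^0-|v_j|=h_j^-.$$

**Proof** Let $rm$ solve (1) with $z=\mathbf 0$ and with $(\mathbf A,r^2l)$ in place of $(\mathbf C_n,\lambda_n)$.

If $b_j\ne0$, then (2) gives $|v_j|=w_j^0\in(0,\infty)$. Thus $\theta_j=-\tau_jrl_j/g_j$ for some sign $\tau_j$, and $b_j=r(m_jg_j-\tau_jl_j)/g_j$. The requirement $b_jv_j<0$ is the inequality in (A).

If $b_j=0$, then $\theta_j=-rm_j$, and $|v_j|\le w_j^0$ means $|m_jg_j|\le l_j$. This is case (B).

The three relations follow by substitution. ❑

A *reference sequence* is a sequence $(\mathbf A_n,l_n)$ with
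$$r_n\|\mathbf A_n-\mathbf C_n\|+r_n\|l_n-\ell_n\|\to0.$$
Unless another one is named, we use $(\mathbf C_n,\ell_n)$. For $\gamma_n=(m_n,\tau_n,h_n)\in\Gamma_{r_n}(\mathbf A_n,l_n)$, we write $\gamma_n\to\gamma$ if $m_n\to m$, $h_n\to h$ in $\overline{\mathbb R}^k$, and eventually $\tau_{n,j}=\tau_j$ whenever $h_j>-\infty$. The signs belonging to $h_j=-\infty$ will play no role.

Since $m_n'\mathbf A_nm_n\le\sum_jl_{n,j}$, every sequence of configurations has a convergent subsequence. By (A), (B) and (4), its limit is *admissible*, by which we mean that
$$|q_j(m)|\le\ell_j\ \text{ if }h_j=-\infty,\qquad q_j(m)=\tau_j\ell_j\ \text{ if }h_j\in\mathbb R,\qquad q_j(m)\le\tau_j\ell_j\ \text{ if }h_j=\infty.\tag{5}$$
In particular, $m\in\mathcal M$.

**Definition 6.** Let $\gamma=(m,\tau,h)$ be admissible and $g=\mathbf Cm$. For $z\in\mathbb R^k$, let $\delta_\gamma(z)$ be the unique minimizer of
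$$G(x)=\tfrac12(x-z)'\mathbf C(x-z)-\sum_{j:\,h_j>-\infty}\Big(\frac{\tau_jg_j^2}{\ell_j}z_j+\operatorname{sgn}(g_j)h_j^-\Big)x_j$$
subject to $x_j=0$ if $h_j=-\infty$, and $\operatorname{sgn}(g_j)x_j\le h_j^+$ if $h_j\in\mathbb R$. Put $J_\gamma=\{j:h_j\in\mathbb R,\ \tau_j=1\}\subseteq J(m)$ and
$$S_{\gamma,j}(z)=\begin{cases}\big(D_j(m,\delta_\gamma(z))-|g_j|h_j^+-|m_j|h_j^-\big)/\ell_j&j\in J_\gamma\\-\infty&\text{else.}\end{cases}$$
Finally, let $\pi_\gamma(\nu)=\mathbb P(\max_jS_{\gamma,j}(Z)<\nu)$.

**Proposition 7.** Let $\gamma_n\in\Gamma_{r_n}(\mathbf A_n,l_n)$ converge to $\gamma$ along a subsequence, and let $\theta_n=\theta(\gamma_n)$ and $z_n\to z$. Along that subsequence, $u_n=u_n(\theta_n,z_n)$ satisfies
$$u_n-rm_n\to\delta_\gamma(z),\qquad r\Big(\frac{q_{n,j}(u_n/r)}{\ell_{n,j}}-1\Big)\to S_{\gamma,j}(z)\quad\text{for all }j.$$

**Proof** We use $b,v,w^0$ from Lemma 5 and $w$ from (1), suppressing their index $n$. If $b_j\neq0$, then $|\theta_{n,j}|/r$ is bounded away from zero by (A), so $w_j$ is finite for large $n$. The vector $\delta_n=u_n-rm_n$ minimizes
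$$\tfrac12(x-z_n)'\mathbf C_n(x-z_n)+r\,x'(\mathbf C_n-\mathbf A_n)m_n+\sum_jf_{n,j}(x_j),$$
where $f_{n,j}(t)=v_jt+w_j(|b_j+t|-|b_j|)$. The coefficient of the second term tends to zero. Whenever $|\theta_{n,j}|/r$ is bounded away from zero, we have
$$w_j^0-w_j=\operatorname{sgn}(\theta_{n,j})\,\ell_j\,(r/\theta_{n,j})^2z_j+o(1).\tag{6}$$

*Components with $h_j=-\infty$.* Eventually (B) holds, so $b_j=0$ and $f_{n,j}(t)\ge(w_j-|v_j|)|t|$. We claim that $w_j-|v_j|\to\infty$. If $m_j\ne0$, then (6) gives $w_j-|v_j|=h_{n,j}^-+O(1)$. If $m_j=0$, then $\theta_{n,j}+z_{n,j}=o(r)$, so $w_j/r\to\infty$ while $v_j=O(r)$.

*Components with $h_j>-\infty$.* Put $\iota=\operatorname{sgn}(v_j)$. For large $n$ we have $\iota\ne0$ and $\operatorname{sgn}(\theta_{n,j})=-\tau_j\iota$. Moreover, $r/\theta_{n,j}\to-\tau_jg_j/\ell_j$. In case (A) these facts are immediate. Case (B) can occur infinitely often only if $h_j$ is finite, and then they follow from $m_jg_j=\tau_j\ell_j$.

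Since $\iota b_j\le0$, we have $|b_j+t|=|b_j|-\iota t+2(\iota t-|b_j|)^+$. Hence
$$f_{n,j}(t)=\iota(w_j^0-w_j-h_{n,j}^-)\,t+2w_j(\iota t-h_{n,j}^+)^+.$$
By (6), the coefficient of $t$ converges to $-\tau_jg_j^2z_j/\ell_j-\operatorname{sgn}(g_j)h_j^-$. If $h_j$ is finite, then eventually $\iota=\operatorname{sgn}(g_j)$, and $w_j\to\infty$. If $h_j=\infty$, the last summand eventually vanishes on any bounded set.

*Convergence of the minimizer.* The objective thus has the form $G_n+P_n$. Here $G_n$ is a quadratic function whose coefficients converge to those of $G$. The function $P_n$ collects the terms $f_{n,j}$ with $h_j=-\infty$ and the positive-part terms, so that $P_n\ge0=P_n(\mathbf 0)$ for large $n$.

Comparison with $x=\mathbf 0$ shows that $\delta_n$ and $P_n(\delta_n)$ are bounded. Every accumulation point $\delta$ of $\delta_n$ therefore satisfies the constraints of Definition 6. Conversely, any $x$ satisfying these constraints is a limit of points $x_n$ with $P_n(x_n)=0$, obtained by truncating $\iota x_j$ at $h_{n,j}^+$. From $G_n(\delta_n)\le G_n(x_n)$ we get $G(\delta)\le G(x)$. Hence $\delta=\delta_\gamma(z)$.

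*The constraints.* Expanding the quadratic form gives
$$r\big(q_{n,j}(u_n/r)-\ell_{n,j}\big)=r\big(m_{n,j}(\mathbf A_nm_n)_j-l_{n,j}\big)+D_j(m,\delta_\gamma(z))+o(1).$$
For $j\in J_\gamma$ the claim follows from (4). If $q_j(m)<\ell_j$, the first term on the right tends to $-\infty$. In the remaining case $q_j(m)=\ell_j$ and $j\notin J_\gamma$. Then $m_j,g_j\ne0$ and eventually $\tau_{n,j}=1$, so that $|h_j|=\infty$. By (4), the first term again tends to $-\infty$. ❑

The limit is dominated by a linear function of the noise, and the resulting bound on its distribution can be attained.

**Lemma 8.**

(a) For every admissible $\gamma$ we have $S_{\gamma,j}(z)\le D_j(m,z)/\ell_j$.

(b) Let $q_j(m)=\ell_j$, let $|q_i(m)|\le\ell_i$ for all $i$, and let $t\in\mathbb R$. There is an admissible $\gamma=(m,\tau,h)$ with $J_\gamma=\{j\}$ such that $S_{\gamma,j}(z)=t$ whenever $D_j(m,z)/\ell_j\ge t$.

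**Proof** For $j\in J_\gamma$ we have $m_jg_j=\ell_j$, and therefore
$$m_j\,\partial_jG(x)=m_j(\mathbf Cx)_j-|m_j|h_j^--D_j(m,z).\tag{7}$$
The direction $-m_je_j$ is feasible, so (7) is non-positive at $x=\delta_\gamma(z)$. Adding the constraint $g_jx_j-|g_j|h_j^+\le0$ proves (a).

For (b), take $\tau_j=1$ and $h_i=-\infty$ for $i\ne j$. Let $h_j$ solve $|m_j|(\mathbf C_{jj}h_j^+-h_j^-)=\ell_jt$. The feasible set is a half-line with endpoint $\operatorname{sgn}(g_j)h_j^+e_j$, and at this point (7) equals $\ell_jt-D_j(m,z)$. If this number is non-positive, the endpoint is the minimizer. Substitution then gives $S_{\gamma,j}(z)=t$. ❑

### 4.2 Representation of the limiting configurations

It remains to find out which admissible triples occur as limits.

**Definition 9.** Let $\Gamma$ be the set of all limits of sequences $\gamma_i\in\Gamma_{\rho_i}(\mathbf C,\ell)$ with $\rho_i\to\infty$, and put
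$$\Psi(\nu)=\inf_{\gamma\in\Gamma}\pi_\gamma(\nu).$$

The function $\Psi$ depends only on $\mathbf C$, $\ell$ and $\sigma$.

**Proposition 10.**

(a) Let $\gamma=(m,\tau,h)$ be admissible with $m$ regular, and let $(\mathbf A_n,l_n)\to(\mathbf C,\ell)$. Then there are $\gamma_n\in\Gamma_{r_n}(\mathbf A_n,l_n)$ with $\gamma_n\to\gamma$ along the full sequence. In particular, if $(\mathbf C,\ell)$ is regular, then $\Gamma$ is the set of all triples satisfying (5).

(b) For any pair $(\mathbf C,\ell)$ and any $\gamma\in\Gamma$, there are $\gamma_n\in\Gamma_{r_n}(\mathbf C,\ell)$ with $\gamma_n\to\gamma$ along the full sequence.

**Proof** (a) Where $h_j=-\infty$, we may choose $\tau_j$ with $\tau_jq_j(m)\ge0$. Let $g=\mathbf Cm$ and $I=\{j:q_j(m)=\tau_j\ell_j\}$. For $j\in I$ choose non-zero real numbers $a_{n,j}\to h_j$ with $a_{n,j}=o(r)$. By regularity and the implicit function theorem, there are $m_n\to m$ with
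$$m_{n,j}(\mathbf A_nm_n)_j=\tau_jl_{n,j}-\big(|g_j|a_{n,j}^++\tau_j|m_j|a_{n,j}^-\big)/r,\qquad j\in I.$$
For $j\in I$, use (A) if $a_{n,j}>0$ and (B) if $a_{n,j}<0$. The relevant inequality is strict, and $h_{n,j}=a_{n,j}(1+o(1))$.

For $j\notin I$, either $h_j=\infty$ and $q_j(m)<\tau_j\ell_j$, or $h_j=-\infty$ and $|q_j(m)|<\ell_j$. Use (A) in the first case and (B), with a suitable sign, in the second. Again $h_{n,j}\to h_j$.

Finally, an arbitrarily small perturbation of $m_n$ ensures $(\mathbf A_nm_n)_j\ne0$ for all $j$, as (A) requires. It affects neither the strict inequalities nor the limits.

(b) Passing to a subsequence in Definition 9 and changing irrelevant signs of $\gamma$, we may assume that all signs converge. Identify $\overline{\mathbb R}$ with $[-1,1]$ by $t\mapsto t/(1+|t|)$. The set $\{(\rho,\gamma'):\gamma'\in\Gamma_\rho(\mathbf C,\ell)\}$ is then semialgebraic. By Lemma 15, the distance from $\gamma$ to $\Gamma_\rho(\mathbf C,\ell)$ is monotone for large $\rho$. Its limit inferior is 0, so it converges to 0. ❑

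## 5 Confidence sets

> Far better an approximate answer to the right question, which is often vague, than an exact answer to the wrong question, which can always be made precise.
>
> *John Tukey*

### 5.1 The limit of the infimal coverage probability

Let sets $B_n$ be given. By Lemma 5, we can choose a subsequence and configurations $\gamma_n\to\gamma$ such that
$$\mathbb P_{\theta(\gamma_n)}(R_n\in B_n)\to\liminf_nc_n(B_n).$$
We call this a *least favourable sequence* for $(B_n)$.

By Lemma 8(b), the variables $S_{\gamma,j}(Z)$ can have atoms. Convergence in distribution alone therefore does not determine the limiting coverage. The second part of the next lemma deals with the atoms by shifting the parameter.

**Lemma 11.** There is a constant $L'$, depending only on $(\mathbf C,\ell,\sigma)$, such that the following holds along any subsequence on which $\gamma_n\in\Gamma_{r_n}(\mathbf A_n,l_n)$ converges to $\gamma$, for any reference sequence.

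(a) $\liminf\mathbb P_{\theta(\gamma_n)}(R_n\in\mathcal M_n(\nu))\ge\pi_\gamma(\nu)$.

(b) $\limsup c_n(\mathcal M_n(\nu+a))\le\pi_\gamma(\nu)+L'a$ for all $a\ge0$.

**Proof** Write $S=\max_jS_{\gamma,j}$ and $\theta_n=\theta(\gamma_n)$. By Proposition 7, $r(Q_n(R_n)-1)\to S(Z)$ almost surely under $\theta_n$. Fatou's lemma gives (a).

For (b), let $a'>a$. By Lemma 1(a) there is a $\zeta$ with $\|\zeta\|\le La'$ and $D_j(m,\zeta)=-\ell_ja'$ for all $j\in J(m)$. From (1),
$$u_n(\theta_n+\zeta,z)=u_n(\theta_n,z+\zeta)-\zeta.$$
Under the parameters $\theta_n+\zeta$, Proposition 7 therefore yields $r(Q_n(R_n)-1)\to S(Z+\zeta)+a'$. Consequently,
$$\limsup c_n(\mathcal M_n(\nu+a))\le\mathbb P\big(S(Z+\zeta)+a'\le\nu+a\big)\le\mathbb P\big(S(Z+\zeta)<\nu\big).$$
The total variation distance between the laws of $Z+\zeta$ and $Z$ is $2\Phi(\sqrt{\zeta'\mathbf C\zeta}/(2\sigma))-1$, which is at most $L'a'$ for a suitable $L'$. Now let $a'\downarrow a$. ❑

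The main result refers to the rate condition
$$\sqrt{\lambda_n^*}\,\big(\|\mathbf C_n-\mathbf C\|+\|\ell_n-\ell\|\big)\to0.\tag{8}$$
It holds, for instance, under uniform tuning if $\lambda_n^*/n\to0$ and $\mathbf C_n-\mathbf C=O(n^{-1/2})$.

**Theorem 12.** *In (a)–(c), suppose that $\ell_j>0$ for all $j$, and that either $(\mathbf C,\ell)$ is regular or (8) holds.*

*(a) We have*
$$\sup_{\nu\in\mathbb R}\big|c_n(\mathcal M_n(\nu))-\Psi(\nu)\big|\to0.$$

*(b) $\Psi$ is a Lipschitz continuous distribution function with $0<\Psi<1$. With $\bar s=\max_j\bar s_j$, it satisfies*
$$1-\sum_{j=1}^k\Phi(-\nu/\bar s_j)\ \le\ \Psi(\nu)\ \le\ \Phi(\nu/\bar s)\qquad\text{for }\nu\ge0.$$

*(c) If (8) holds, then*
$$\sup_{d>0}\Big|c_n(\mathcal M^d)-\Psi\big(\sqrt{\lambda_n^*}\,(d-1)\big)\Big|\to0.$$
*In particular, $c_n(\mathcal M)\to\Psi(0)\in(0,\tfrac12]$.*

*(d) If instead $\ell_j=0$ for some $j$, then $\sup_{d>0}c_n(\mathcal M^d)\to0$ for every design.*

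**Proof** Use the reference sequence $(\mathbf C,\ell)$ if (8) holds, and $(\mathbf C_n,\ell_n)$ otherwise. In both cases, Definition 9 and Proposition 10 show that every subsequential limit of configurations lies in $\Gamma$. They also show that every element of $\Gamma$ is a limit along the full sequence.

Lemma 11(a), applied to a least favourable sequence, gives $\liminf c_n(\mathcal M_n(\nu))\ge\Psi(\nu)$. Lemma 11(b), applied to each $\gamma\in\Gamma$, gives
$$\limsup c_n(\mathcal M_n(\nu+a))\le\Psi(\nu)+L'a .$$
Taking $a=0$ proves pointwise convergence in (a). Taking $a>0$ then shows that the non-decreasing function $\Psi$ is Lipschitz continuous.

By Lemma 8(a),
$$\pi_\gamma(\nu)\ge\mathbb P\big(D_j(m,Z)/\ell_j<\nu\text{ for all }j\in J(m)\big).\tag{9}$$
The union bound and Lemma 1(c) give the lower bound in (b).

To see that $\Psi(\nu)>0$ for every real $\nu$, apply Lemma 1(a) with $a_j=\nu-1$. The forms $D_j(m,\cdot)$ are bounded uniformly in $m\in\mathcal M$. Hence the event in (9) occurs whenever $Z$ lies in a ball of fixed radius whose centre has norm at most $L|\nu-1|$. The probability of such a ball is bounded away from zero.

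For the upper bound, choose $j$ and a vertex $m$ with $s_j(m)=\bar s$. Take $\gamma$ from Lemma 8(b) with $t=\nu$. Since vertices are regular, $\gamma\in\Gamma$. Thus $\Psi(\nu)\le\pi_\gamma(\nu)\le\Phi(\nu/\bar s)$ for all real $\nu$.

The two bounds show that $\Psi$ has the limits 0 and 1 at $-\infty$ and $\infty$, which completes (b). Non-decreasing functions with values in $[0,1]$ that converge pointwise to a continuous distribution function converge uniformly. This completes (a).

Under (8) we have $Q_n(m)/Q(m)=1+o(1/r)$ uniformly in $m\ne\mathbf 0$. For fixed $\nu$ and $\eta>0$, the set $\mathcal M^{1+\nu/r}$ therefore lies between $\mathcal M_n(\nu-\eta)$ and $\mathcal M_n(\nu+\eta)$ for large $n$. Hence $c_n(\mathcal M^{1+\nu/r})\to\Psi(\nu)$, and monotonicity again gives uniformity. This proves (c).

For (d), suppose first that $\psi_j=\infty$ for some $j$. Take $\theta_i=n\lambda_n^*$ for all $i$. All weights in (1) tend to 0, so $rR_n\to Z$ by (2). Almost surely $(\mathbf CZ)_j\ne0$, and then $R_n$ eventually lies in none of the sets $\mathcal M^d$.

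Otherwise all $\psi_i$ are finite, so all $\lambda_{n,i}\to\infty$. Take $\theta=e_j$ with $\ell_j=0$. By (2), almost surely $R_n=-e_j/r$ for large $n$. Since $q_j(-e_j/r)>0=d\ell_j$, this point lies in no $\mathcal M^d$. ❑

**Remark.** Some condition like (8) is needed in (c). For $k=1$ and $\mathbf C_n=1\pm r^{-1/2}$ we have $\mathcal M=\mathcal M_n(\pm r^{1/2})$. By (a), $c_n(\mathcal M)$ then tends to 1 or 0, depending on the sign.

### 5.2 Construction of confidence sets with a prescribed level

By Theorem 12, every level is attained by $\mathcal M_n(\nu)$ for a suitable quantile $\nu$ of $\Psi$. The next construction avoids computing $\Psi$, and it needs neither regularity nor (8). It applies a Bonferroni correction only to the constraints that nearly bind. Let
$$N_n(m)=\max\big(1,\ \#\{j:q_{n,j}(m)\ge\ell_{n,j}(1-r^{-1/2})\}\big)$$
and
$$\mathcal C_n(\alpha)=\Big\{m:\ q_{n,j}(m)\le\ell_{n,j}\Big(1+\frac{\xi_{\alpha/N_n(m)}\,s_{n,j}(m)}{r}\Big)\text{ for all }j\Big\}.$$

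**Theorem 13.** *If $\ell_j>0$ for all $j$, then $c_n(\mathcal C_n(\alpha))\to1-\alpha$ for every $\alpha\in(0,1)$ and every design.*

**Proof** Take a least favourable sequence with limit $\gamma$ and let $N=\#J_\gamma$. By Proposition 7, almost surely $R_n\to m$, the constraints with $j\notin J_\gamma$ eventually hold, and eventually $N_n(R_n)\ge N$. If $N=0$, the coverage probability tends to 1. Otherwise, Lemma 8(a) and Fatou's lemma bound its limit from below by
$$\mathbb P\big(D_j(m,Z)/\ell_j<\xi_{\alpha/N}\,s_j(m)\text{ for all }j\in J_\gamma\big)\ge1-\alpha.$$

For the converse, let $m=\sqrt{\ell_1/\mathbf C_{11}}\,e_1$. Then $q_1(m)=\ell_1$ and $q_i(m)=0$ for $i\ne1$, so $m$ is regular. Fix $t>\xi_\alpha s_1(m)$. Take $\gamma$ from Lemma 8(b) and $\gamma_n\to\gamma$ from Proposition 10(a). Under $\theta(\gamma_n)$ we eventually have $N_n(R_n)=1$. On the event $D_1(m,Z)/\ell_1\ge t$, the first constraint eventually fails. Thus
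$$\limsup c_n(\mathcal C_n(\alpha))\le\Phi(t/s_1(m)).$$
Now let $t\downarrow\xi_\alpha s_1(m)$. ❑

**Remark.** The proof is unchanged if $\sigma$ is replaced by its usual estimator from the least squares residuals. That estimator is consistent, and its joint law with $Z_n$ does not depend on $\beta$.

**Remark.** Unpenalized components, such as an intercept, can be included. Suppose that $\lambda_{n,j}=0$ for $j\in U$ and that $\ell_j>0$ on the complement $P$. By (2), $r(\mathbf C_nR_n)_U=(\mathbf C_nZ_n)_U$. Minimizing (1) over $u_U$ leaves a problem of the same form for $u_P$, with matrix $((\mathbf C_n^{-1})_{PP})^{-1}$ and noise $Z_{n,P}$.

Form $\mathcal C_n(\alpha)$ for this reduced problem and let $E$ be an ellipsoid. Since $(\mathbf CZ)_U$ and $Z_P$ are independent, the same proof gives
$$c_n\big(\{m:m_P\in\mathcal C_n(\alpha),\ r(\mathbf C_nm)_U\in E\}\big)\to(1-\alpha)\,\mathbb P\big((\mathbf CZ)_U\in E\big).$$

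### 5.3 The smallest confidence sets

For $\alpha\in(0,1)$ define
$$V_n(\alpha)=\inf\{|B|:B\text{ Borel},\ c_n(B)\ge1-\alpha\},\qquad\mathcal K=\{m:|q_j(m)|\le\ell_j\text{ for all }j\}\subseteq\mathcal M.$$
For a unit vector $\omega$, let $m_\omega=\omega/\sqrt{Q(\omega)}$ be the boundary point of $\mathcal M$ in that direction. For $i\neq j$, the form $q_i/\ell_i-q_j/\ell_j$ is non-zero at $e_i$. Hence, for almost every $\omega$, the set $J(m_\omega)$ consists of a single index $j$. For these $\omega$ we put $s(\omega)=s_j(m_\omega)$ and define
$$\mathcal P=\frac12\int s(\omega)\,Q(\omega)^{-k/2}\,d\omega .$$
Here $d\omega$ is surface measure on the unit sphere, or counting measure if $k=1$.

**Theorem 14.** *Let $\ell_j>0$ for all $j$.*

*(a) For every design, $V_n(\alpha)\to(1-\alpha)|\mathcal M|+\alpha|\mathcal K|$.*

*(b) If $(\mathbf C,\ell)$ is mild, then both $V_n(\alpha)$ and $|\mathcal C_n(\alpha)|$ equal*
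$$|\mathcal M_n(0)|+\frac{\xi_\alpha\mathcal P+o(1)}{\sqrt{\lambda_n^*}}.$$

**Proof** By (2), under the parameter $\theta=-rm$ the event $R_n=m$ has probability
$$p_n(m)=\mathbb P\big(|q_{n,j}(m-Z_n/r)|\le\ell_{n,j}\text{ for all }j\big).$$
Therefore
$$c_n(B)\ge1-\alpha\quad\Longrightarrow\quad\{m:p_n(m)>\alpha\}\subseteq B.\tag{10}$$

*Lower bound in (a).* Let $c_n(B_n)\ge1-\alpha$. For almost every $m\in\mathcal K$, all defining inequalities are strict, and then $p_n(m)\to1$. By (10), $|B_n\cap\mathcal K|\to|\mathcal K|$.

The open set
$$O=\{m\notin\mathcal K:\ q_j(m)<\ell_j\text{ and }(\mathbf Cm)_j\ne0\text{ for all }j\}$$
differs from $\mathcal M\setminus\mathcal K$ by a null set. Fix a compact set $E\subseteq O$ and $\rho>0$. For $m\in E$ and large $n$, put $x=\mathbf C_nm$ and $\theta_j(m)=-r\ell_{n,j}/x_j$. For $\|z\|\le\rho$, define $H_{n,z}(m)$ by
$$(\mathbf C_nH_{n,z}(m))_j=\frac{(\mathbf C_nz)_j}{r}+\frac{x_j}{1-x_jz_j/(r\ell_{n,j})}.$$
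The map $H_{n,z}$ is injective on $E$. Uniformly in $m$ and $z$, it converges to the identity and its Jacobian determinant converges to 1. In particular, it eventually maps $E$ into $O$.

The vector $u=rH_{n,z}(m)$ satisfies $(\mathbf C_n(u-z))_j=-\lambda_{n,j}/(\theta_j+z_j)$. Moreover, $(u_j+\theta_j)/r$ converges uniformly to $(q_j(m)-\ell_j)/(\mathbf Cm)_j$. Thus $u_j+\theta_j$ eventually has the sign of $\theta_j+z_j$, and (2) shows that $u=u_n(\theta(m),z)$.

Integrating the coverage probability at $\theta(m)$ over $E$, and using Fubini's theorem and a change of variables, we obtain
$$(1-\alpha)|E|\le|E|\,\mathbb P(\|Z_n\|>\rho)+(1+o(1))\,|B_n\cap O|.$$
Let $n\to\infty$, then $\rho\to\infty$, and then let $E$ exhaust $O$. This gives $\liminf|B_n|\ge|\mathcal K|+(1-\alpha)|O|$.

*Upper bound in (a).* Fix $\eta>0$ and $0<\alpha'<\alpha$. Choose finitely many disjoint closed cubes $W\subseteq O$ of total volume at least $|O|-\eta$, each with an index $i(W)$ such that $q_{i(W)}<-\ell_{i(W)}$ on $W$. For an integer $N$ to be chosen, let
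$$B_n=\mathcal M^{1+\eta}\setminus\bigcup_W\big\{m\in W:\operatorname{frac}\big(Nr(\mathbf C_nm)_{i(W)}\big)<\alpha'\big\},$$
where $\operatorname{frac}$ is the fractional part. The removed slabs have a period tending to 0, so
$$|B_n|\to|\mathcal M^{1+\eta}|-\alpha'\sum_W|W|.$$

Take a least favourable sequence for $(B_n)$ with limit $\gamma$. Then $R_n\to m\in\mathcal M$. If $m$ lies in none of the cubes, the coverage probability tends to 1.

Suppose that $m\in W$ and write $i=i(W)$. By (5) we have $h_i=\infty$, so the $i$-th coordinate in Definition 6 is unconstrained. Proposition 7 and the equation $\partial_iG=0$ give
$$r(\mathbf C_nR_n)_i-r(\mathbf C_nm_n)_i\to Y:=(\mathbf CZ)_i+\tau_i(\mathbf Cm)_i^2Z_i/\ell_i.$$
The variable $Y$ is normal, with variance at least
$$\min_{t\in\mathbb R}\operatorname{Var}\big((\mathbf CZ)_i+tZ_i\big)=\sigma^2\mathbf C_{ii}(1-\kappa_i^{-2}).$$
This is positive by (3), because $q_i$ takes negative values. The density of $Y$ is therefore bounded by a constant $F$ that does not depend on $\gamma$ or $N$.

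Pass to a further subsequence on which $\operatorname{frac}(Nr(\mathbf C_nm_n)_i)$ converges to some $a$. By Lemma 16, the limiting non-coverage probability is at most
$$\mathbb P(\operatorname{frac}(a+NY)<\alpha')\le\alpha'(1+F/N).$$
Choose $N$ so large that this is less than $\alpha$. Then $c_n(B_n)\ge1-\alpha$ for large $n$. Letting $\eta\downarrow0$ and $\alpha'\uparrow\alpha$ gives $\limsup V_n(\alpha)\le|\mathcal M|-\alpha|O|$, which proves (a).

*Upper bound in (b).* For a unit vector $\omega$, put
$$\Delta_n(\omega,B)=r\int_0^\infty\big(\mathbb 1_B-\mathbb 1_{\mathcal M_n(0)}\big)(t\omega)\,t^{k-1}\,dt.$$
Then $r(|B|-|\mathcal M_n(0)|)=\int\Delta_n(\omega,B)\,d\omega$. Since $Q_n$ is homogeneous of degree 2, we have, uniformly in $\omega$,
$$\Delta_n(\omega,\mathcal M_n(\nu))=\frac rk\,Q_n(\omega)^{-k/2}\big((1+\nu/r)^{k/2}-1\big)\to\frac\nu2\,Q(\omega)^{-k/2}.\tag{11}$$

The function $Q_n$ grows quadratically and $s_{n,j}$ at most linearly, so the sets $\mathcal C_n(\alpha)$ are uniformly bounded. They therefore lie between $\mathcal M_n(-\nu_0)$ and $\mathcal M_n(\nu_0)$ for some constant $\nu_0$.

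Consider a ray with $J(m_\omega)=\{j\}$. Its points in $\mathcal M_n(\nu_0)\setminus\mathcal M_n(-\nu_0)$ converge uniformly to $m_\omega$. At these points, eventually $N_n=1$ and only the $j$-th constraint can fail, while $s_{n,j}\to s(\omega)$. By (11),
$$\Delta_n(\omega,\mathcal C_n(\alpha))\to\tfrac12\,\xi_\alpha s(\omega)Q(\omega)^{-k/2}.$$
Dominated convergence gives the expansion of $|\mathcal C_n(\alpha)|$. By Theorem 13, $V_n(\alpha)\le|\mathcal C_n(\alpha')|$ for each $\alpha'<\alpha$ and large $n$. Letting $\alpha'\uparrow\alpha$ gives the upper bound for $V_n(\alpha)$.

*Lower bound in (b).* Suppose that points $m_n\in\mathcal M_n(\nu)$ converge to $m$ along a subsequence. Then $m\in\mathcal M$, and $q_j(m)>-\ell_j$ for all $j$ by mildness. Since
$$q_{n,j}(m_n-Z_n/r)=q_{n,j}(m_n)-\big(D_j(m,Z)+o(1)\big)/r,$$
Fatou's lemma gives
$$\liminf p_n(m_n)\ge\mathbb P\big(D_j(m,Z)/\ell_j>\nu\text{ for all }j\in J(m)\big).\tag{12}$$

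Let $c_n(B_n)\ge1-\alpha$, and choose $\nu_1>0$ with $1-k\Phi(-\nu_1/\bar s)>\alpha$. By (10), (12) and compactness, $\mathcal M_n(-\nu_1)\subseteq B_n$ for large $n$. Thus $\Delta_n(\cdot,B_n)$ is uniformly bounded from below.

Now fix a ray with $J(m_\omega)=\{j\}$ and a number $\nu<\xi_\alpha s(\omega)$. For points on this ray, the right-hand side of (12) is either 1 or $1-\Phi(\nu/s(\omega))$, and both exceed $\alpha$. Hence $B_n$ eventually contains the part of the ray lying in $\mathcal M_n(\nu)$. By (11),
$$\liminf\Delta_n(\omega,B_n)\ge\tfrac12\,\xi_\alpha s(\omega)Q(\omega)^{-k/2}.$$
Integrating with Fatou's lemma completes the proof. ❑

### 5.4 Illustration

*Orthogonal regressors.* If $\mathbf C$ is diagonal, the program in Definition 6 separates into independent coordinates, and $s_j(m)=2\sigma/\sqrt{\ell_j}$ whenever $q_j(m)=\ell_j$. Applying Lemma 8 to each coordinate gives
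$$\Psi(\nu)=\prod_{j=1}^k\Phi\Big(\frac{\nu\sqrt{\ell_j}}{2\sigma}\Big),\qquad\Psi(0)=2^{-k}.$$
For $k=1$ and $\mathbf C_n=1$ we have $\mathcal P=2\sigma$. Theorem 14(b) then reproduces the half-length $\sqrt{\lambda_n/n}+(\sigma\xi_\alpha+o(1))/\sqrt n$ found by Pötscher and Schneider (2010).

*Two correlated regressors.* Let $\ell=(1,1)'$, and let $\mathbf C$ have unit diagonal and off-diagonal entry $\varrho$. This pair is mild. The vertices are $\pm(1,1)'/\sqrt{1+\varrho}$ and $\pm(1,-1)'/\sqrt{1-\varrho}$, and
$$\bar s_1^2=\bar s_2^2=\sigma^2\Big(2+\frac2{1-\varrho^2}\Big).$$
For $\varrho=-0.7$, the example drawn in Amann (2018), we get $\bar s\approx2.43\,\sigma$. By Theorem 12(b), a margin $\nu$ with $\Psi(\nu)=0.95$ lies between $4.00\,\sigma$ and $4.78\,\sigma$.

*A valid set of smaller volume than $\mathcal M$.* Let $\ell=(1,1,1)'$ and
$$\mathbf C=\begin{bmatrix}1&0&0.7\\0&1&0.7\\0.7&0.7&1\end{bmatrix},\qquad m=(3,\,3,\,-3.9)'.$$
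Then $q_1(m)=q_2(m)=0.81$ and $q_3(m)=-1.17$. Thus $m$ is an interior point of $\mathcal M\setminus\mathcal K$, and Theorem 14(a) gives $\lim V_n(\alpha)<|\mathcal M|$ for every $\alpha$. The sets achieving this are finely sliced, so they serve as a benchmark rather than as a practical proposal.

## 6 Conclusion

> We can only see a short distance ahead, but we can see plenty there that needs to be done.
>
> *Alan Turing*

For tuning parameters of the same order, the jump in the 0–1 law resolves into the continuous distribution function $\Psi$ on the scale $1/\sqrt{\lambda_n^*}$. The vertices of $\mathcal M$ determine its upper tail up to a factor $k$. Every asymptotic level is attained exactly by the explicit sets $\mathcal C_n(\alpha)$. For mild designs these sets have minimal volume up to second order, while under strong correlation a valid set can have smaller volume than $\mathcal M$.

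We have not determined whether Theorem 12(a) holds for the null set of irregular designs when (8) also fails. For penalized components tuned at different orders, we have shown that no set $\mathcal M^d$ is valid, but we have not constructed sets of exact level.

## A Appendix

### A.1 Semialgebraic sets

A set is semialgebraic if it is a finite Boolean combination of sets defined by real polynomial inequalities.

**Lemma 15.** Let $T\subseteq(0,\infty)\times\mathbb R^p$ be semialgebraic with non-empty sections $T_\rho$, and let $x\in\mathbb R^p$. Then $\rho\mapsto\operatorname{dist}(x,T_\rho)$ is monotone for all sufficiently large $\rho$.

**Proof** The graph of this function is defined by a first-order formula over the reals, so it is semialgebraic by the Tarski–Seidenberg theorem. By the monotonicity theorem (van den Dries, 1998, Chapter 3), the domain of a semialgebraic function of one variable splits into finitely many points and intervals on which the function is monotone. ❑

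### A.2 Fractional parts

**Lemma 16.** Let $Y$ have a unimodal density $f\le F$. For $a\in\mathbb R$, $N>0$ and $t\in[0,1]$,
$$\mathbb P(\operatorname{frac}(a+NY)<t)\le t(1+F/N).$$

**Proof** The density of the fractional part at $x$ is $N^{-1}\sum_{p\in\mathbb Z}f((x-a+p)/N)$. A largest term of this sum contributes at most $F/N$. By unimodality, every other term contributes at most the integral of $f$ over the adjacent grid interval in the direction of that largest term. These intervals do not overlap, so the density is at most $1+F/N$. ❑
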